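# Approximate Sufficient Statistics for Monotone and m-Modal Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many bits of n independent samples from a monotone distribution over k elements must be kept so that a sample with nearly the same law can be regenerated. For $k\ge n^2$ and any fixed total-variation error, we find the answer up to a constant factor. It is $o(n)$ exactly when $k=\exp(o(n^{1/4}))$, and it is then of order $n^{2/3}\log^{4/3}k$, the square of the redundancy. If one mode is allowed, a small error requires keeping almost the whole unordered sample.**

## I. Introduction

Once a sufficient statistic is known, the data can be discarded. From the statistic alone one can draw a new sample with the law of the old one, whichever distribution in the class generated it. We study how short such a statistic can be when the two laws need only be close.

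Let $\mathcal P$ be a class of distributions over $[k]=\{1,\dots,k\}$, and let $X\sim P^n$ for some $P\in\mathcal P$. A *scheme of size $B$* has two parts. A randomized encoder maps $X$ to a *summary* taking at most $e^B$ values, and a randomized decoder maps the summary to a sequence $X'\in[k]^n$. Neither knows $P$, and they share no randomness. Writing $Q_P$ for the law of $X'$, define

$$\overline R_B(\mathcal P^n)\stackrel{\text{def}}{=}\inf\sup_{P\in\mathcal P}D(P^n\|Q_P),\qquad \varepsilon_B(\mathcal P^n)\stackrel{\text{def}}{=}\inf\sup_{P\in\mathcal P}\mathrm{TV}(P^n,Q_P),$$

where the infima are over schemes of size $B$. For $0<\delta<1$, let $B_\delta(\mathcal P^n)$ be the least $B$ with $\varepsilon_B(\mathcal P^n)\le\delta$.

When $B=0$ the law $Q_P$ cannot depend on $P$, so $\overline R_0$ is the usual min-max redundancy. Thus $\overline R_B$ describes how the redundancy falls as more of the sample is kept.

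The quantity $B_\delta$ is the cost of archiving data, such as word or name counts, before knowing how they will be analyzed. Any test or estimator with loss in $[0,1]$ can later be run on $X'$ in place of $X$, and its risk changes by at most $\delta$.

Two benchmarks are known.

1. For regular parametric families of dimension $d$, the optimal size is asymptotically $\frac d2\log n$ [3]. This is also the redundancy [4].
2. For any class, the symbol counts are exactly sufficient. For $k\ge n$ they have size

$$\log\binom{n+k-1}{n}\le n\log\frac kn+2n. \tag{1}$$

## II. Terminology

A distribution is *monotone* if $P(1)\ge P(2)\ge\cdots$. A *mode* is an interval on which $P$ is constant and whose two neighbors are both more likely or both less likely. Following [1], $\mathcal M_k$ denotes the monotone distributions over $[k]$, and $\mathcal M_{k,m}$ those with at most $m$ modes.

Logarithms are natural, $D$ is the Kullback-Leibler divergence, and TV is half the $\ell_1$ distance. Throughout, $n,k\ge2$ and

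$$\rho\stackrel{\text{def}}{=}n^{1/3}\log^{2/3}k .$$

For $k\le e^n$ we have $\log k\le\rho\le n$. Implied constants are absolute, except that in bounds on $B_\delta$ they may depend on $\delta$.

## III. Related Work

Approximate sufficiency goes back to Le Cam [2]. Hayashi and Tan [3] introduced the problem of minimizing the size of the statistic and solved it for regular parametric families. They considered both a *blind* encoder, which sees the sample, and a *visible* one, which sees the distribution. The two have the same first-order rate. Our model is a worst-case version of their blind setting, with the divergence oriented as in universal compression.

In nonparametric models, approximate sufficiency of sparse order statistics [5] and of bin counts [6] is known under smoothness assumptions. Monotone distributions need not be smooth, and their jumps determine our answer. Hao and Orlitsky [7] studied the storage of the profile, which serves only for label-invariant questions.

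Birgé approximated monotone densities by histograms on a fixed geometric partition and found their minimax estimation risk [8], [9]. Shamir [10] determined their redundancy up to small factors for $k=O(n)$. Acharya, Jafarpour, Orlitsky, and Suresh [1] showed that the redundancy is $o(n)$ for $k=\exp(o(n/\log n))$, for monotone and $m$-modal distributions alike.

The closest result to ours is [1, Theorem 3]. For $b\ge10\log k$, it gives a fixed partition of $[k]$ into $b$ intervals such that averaging any $P\in\mathcal M_k$ over the intervals yields $\bar P$ with

$$D(P\|\bar P)\le 10\,\frac{\log k}{b}. \tag{2}$$

The interval counts therefore form a summary with divergence at most $10n\log k/b$. This guarantee is small only when there are more intervals than samples, so it never gives a sublinear size. We know of no earlier sublinear summary for this class, and of no lower bound beyond those implied by estimation and redundancy.

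We borrow several standard devices. Adaptive dyadic partitions are due to Birman and Solomjak [11], and data-driven versions for monotone distributions appear in [12]. Letting each half of a sample localize the other comes from the theory of asymptotic equivalence [13]. Our lower bound uses geometrically growing blocks, as in [8] and [1].

## IV. Results

In Section V we show that a sample can select $O(\rho)$ intervals on which flattening costs $O(\rho)$ in total divergence. Cutting each interval into $K$ equal parts divides this bound by $K$. In Section VI we store the counts with a constant number of bits per part. This gives Theorem 6, which Theorem 9 matches. Together they show that for large $n$, $n^2\le k\le e^n$, and $0\le B\le n/512$,

$$\overline R_B(\mathcal M_k^n)=\Theta\!\left(\frac{\rho^2}{\rho+B}\right),\qquad \varepsilon_B(\mathcal M_k^n)=\Theta\!\left(\min\Big\{1,\frac{\rho}{\sqrt B}\Big\}\right).$$

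The end point $B=0$ identifies $\rho$ as the order of the redundancy. Our subject is the rest of the curve.

In Corollary 12 we obtain the optimal size for every fixed $\delta\in(0,1)$, large $n$, and all $k\ge n^2$:

$$B_\delta(\mathcal M_k^n)=\Theta\!\left(n\log\Big(1+\frac{\rho^2}{n}\Big)\right).$$

This is $o(n)$ exactly when $\log k=o(n^{1/4})$. In that range,

$$B_\delta(\mathcal M_k^n)=\Theta\big(n^{2/3}\log^{4/3}k\big)=\Theta\big(\overline R_0(\mathcal M_k^n)^2\big).$$

A visible encoder needs only $O(\sqrt n\log k)$, as we show at the end of Section VI. So, unlike in parametric families, the blind size exceeds both the visible size and the redundancy by a power of $n$.

Monotone and $m$-modal distributions also behave very differently here. By Theorem 8, for every $m\ge1$ and $k\ge n$,

$$B_\delta(\mathcal M_{k,m}^n)\ge(1-e\delta)\,n\log\frac kn-2n .$$

For small $\delta$ and large $k/n$, the trivial bound (1) is then nearly optimal.

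## V. Approximating monotone distributions on graded partitions

Subtract an independent uniform $[0,1)$ variable from each sample. Rounding up recovers the sample, and the new variable has density $f(y)=P(\lceil y\rceil)$ on $(0,\infty)$. For $P\in\mathcal M_k$ this density is non-increasing, at most 1, constant on $(0,1]$, and zero beyond $k$. We also write $f$ for its measure.

A *graded partition* $\Pi=(I_1,\dots,I_b)$ is a list of consecutive left-open intervals, called cells, that starts at 0 and covers $(0,k]$. Its lengths must satisfy $\ell_1\le1$ and $\ell_{i+1}/\ell_i\in\{\frac12,1,2\}$. Cutting each cell into $K$ equal parts gives another graded partition, $\Pi^K$.

For a probability measure $\mu$ on $(0,k]$, let $a_i=\sqrt{\mu(I_i)/\ell_i}$ and $a_{b+1}=0$. Define

$$\Phi(\mu,\Pi)=\sum_{i=1}^b\ell_i(a_i-a_{i+1})^2,\qquad h_\Pi^2(\mu,\mu')=\sum_{i=1}^b\Big(\sqrt{\mu(I_i)}-\sqrt{\mu'(I_i)}\Big)^2 .$$

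Let $\bar f$ be $f$ averaged over the cells.

*Lemma 1:* For $P\in\mathcal M_k$ and graded $\Pi$,

(a) $D(f\|\bar f)\le24\,\Phi(f,\Pi)$;

(b) $\Phi(f,\Pi^K)\le6\,\Phi(f,\Pi)/K$;

(c) $\big|\sqrt{\Phi(\mu,\Pi)}-\sqrt{\Phi(\mu',\Pi)}\big|\le3h_\Pi(\mu,\mu')$ for all $\mu,\mu'$.

*Proof:* Take $\mu=f$ and set $a_0=a_1$. Then $a_{i+1}\le\sqrt f\le a_{i-1}$ on $I_i$. Since $\ell_i\le2\ell_{i-1}$,

$$\sum_i\ell_i(a_{i-1}-a_{i+1})^2\le6\,\Phi(f,\Pi). \tag{3}$$

For $0\le p\le q$ with $q>0$,

$$p\log\frac pq-p+q\le\frac{(q-p)^2}{q}\le4(\sqrt q-\sqrt p)^2. \tag{4}$$

On a cell of positive mass, $\int_{I_i}(f\log\frac fq-f+q)$ is minimized at $q=a_i^2$, where it equals the cell's contribution to $D(f\|\bar f)$. Taking $q=a_{i-1}^2$ instead and using (4) and (3) proves (a).

The $K$ parts of $I_i$ contribute $K$ differences to $\Phi(f,\Pi^K)$. These are non-negative, have sum at most $a_{i-1}-a_{i+1}$, and carry weight $\ell_i/K$. Hence (3) gives (b).

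Finally, $\sqrt{\Phi(\mu,\Pi)}$ is the Euclidean norm of the vector with entries $\sqrt{\mu(I_i)}-\sqrt{\ell_i/\ell_{i+1}}\sqrt{\mu(I_{i+1})}$, where the second term is absent for $i=b$. The triangle inequality gives (c) with constant $1+\sqrt2$. ■

Let $\mathcal G_r$ be the set of graded partitions with $r$ cells and $I_1=(0,\frac12]$. Then $|\mathcal G_r|\le3^r$.

*Lemma 2:* There is an absolute constant $C_0\ge3$ such that for $k\le e^n$ and $r=\lceil C_0\rho\rceil$, every $P\in\mathcal M_k$ has a $\Pi\in\mathcal G_r$ with $n\Phi(f,\Pi)\le r$.

*Proof:* Let $g=\sqrt{nf}$, and write $g(y)=\nu([y,\infty))$ for a positive measure $\nu$ on $[k]$. The *window* of a dyadic interval $I=(j\ell,(j+1)\ell]$, with $\ell\in2^{\mathbb Z}$, is $I^*=[(j-1)\ell,(j+2)\ell)$. Call $I$ *steep* if $\ell\,\nu(I^*)^2>1$, or if $j=0$ and $\ell\ge1$.

Start from $(0,2^{\lceil\log_2k\rceil}]$ and bisect steep intervals until none remains. The process ends because $\nu$ is finite. The first cell is $(0,\frac12]$, whose window has no mass.

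*The partition is graded.* Suppose adjacent cells $I,J$ have $|J|\ge4|I|$. The parent $I'$ of $I$ is steep. It cannot start at 0, since a longer dyadic interval touching it would then contain it. So $|I'|\,\nu(I'^*)^2>1$. As $I'^*\subset J^*$, the cell $J$ is steep, a contradiction.

*Each term of $n\Phi$ is at most 1.* Two adjacent cells lie in the closure of the window of the longer one, $J$. On them $g$ varies by at most $\nu(J^*)\le|J|^{-1/2}$. The last term is bounded in the same way, since the last window reaches points where $g=0$.

*There are $O(\rho)$ cells.* It suffices to count steep intervals. Those with $j\le1$ have $\ell\ge\frac12$, so there are $O(\log k)$ of them. Every other one lies in one of $O(\log k)$ shells $(2^s,2^{s+1}]$ with $s\ge-1$, and has its window in $[2^{s-1},\infty)$.

A point lies in at most three windows of a given length. Shell $s$ therefore contains at most

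$$\min\{2^s/\ell,\ 3\sqrt\ell\,g(2^{s-1})\}$$

such intervals of length $\ell$. Summing two geometric series over $\ell$ gives $O\big((2^sg(2^{s-1})^2)^{1/3}\big)$. By monotonicity, $\sum_s2^sg(2^{s-1})^2\le4n\int f=4n$. Hölder's inequality bounds the total over the shells by $O(\rho)$.

Appending cells of zero mass makes the number of cells exactly $r$ and leaves $\Phi$ unchanged. ■

Fix this $r$ until the end of Section VI. A partition almost as good can be found from data. We use Agrawal's theorem [14]: the empirical distribution $\hat p$ of $n'$ samples from a distribution $p$ on $b$ points satisfies $\mathbb E\,e^{tn'D(\hat p\|p)}\le(1-t)^{-(b-1)}$ for $0\le t<1$. Since $h^2\le D$, the empirical measure $\hat\mu$ of $n'$ samples from $f$ satisfies

$$\mathbb E\exp\big(\tfrac12n'h_\Pi^2(\hat\mu,f)\big)\le2^b \tag{5}$$

for every fixed $\Pi$ with $b$ cells.

*Lemma 3:* Let $k\le e^n$ and $n'\ge n/3$. Let $\hat\Pi$ minimize $\Phi(\hat\mu,\Pi)$ over $\mathcal G_r$, with ties broken in a fixed order. Then

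$$n\Phi(f,\hat\Pi)\le2r+216Z,\qquad\text{where }\ \mathbb E\,e^{Z/2}\le6^r .$$

*Proof:* Let $Z=n'\max_{\Pi\in\mathcal G_r}h^2_\Pi(\hat\mu,f)$. Summing (5) over $\mathcal G_r$ gives the moment bound. Compare $\hat\Pi$ with the partition of Lemma 2, using Lemma 1(c) twice. This gives $\sqrt{\Phi(f,\hat\Pi)}\le\sqrt{r/n}+6\sqrt{Z/n'}$, and squaring proves the claim. ■

## VI. Upper bound for monotone distributions

Exact cell counts would cost an extra logarithmic factor, so we round the cumulative counts at random.

Fix a graded $\Pi$ with $b$ cells, and a sample $y$ of $n'$ points in their union. Let $N_i$ be the count in $I_i$, and set

$$F_i=N_1+\dots+N_i,\qquad v_i=\lfloor\sqrt{N_i}\rfloor,\qquad\Delta_i=\max\{1,v_{i+1}\},$$

with $N_{b+1}=v_{b+1}=0$. Independently for each $i$, round $F_i$ up or down to a neighboring multiple $\tilde F_i$ of $\Delta_i$, so that $\mathbb E\tilde F_i=F_i$. The *sketch* of $y$ on $\Pi$ is $S=(v_i,\tilde F_i)_{i\le b}$.

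Let $W(s|y)$ be the law of the sketch. We decode with the density

$$V(y|s)=\frac{W(s|y)}{A(s)},\qquad A(s)=\int W(s|y)\,dy .$$

*Lemma 4:* For $P\in\mathcal M_k$ and $Y\sim f^{n'}$,

$$\mathbb E\,D\big(\mathrm{Law}(Y|S)\,\big\|\,V(\cdot|S)\big)\le25\,n'\Phi(f,\Pi).$$

*Proof:* Let $p$ be the law of $S$. The left side equals

$$\mathbb E\log\frac{f^{n'}(Y)A(S)}{p(S)}=n'D(f\|\bar f)+\mathbb E\log\frac{\bar f^{n'}(Y)A(S)}{p(S)}. \tag{6}$$

The first term is at most $24n'\Phi(f,\Pi)$ by Lemma 1(a).

Let $u$ be the last index with $a_u>0$, and let $\Omega=(I_1\cup\dots\cup I_u)^{n'}$. Put $c_i=2\log(a_i/a_{i+1})$ for $i<u$. For $y\in\Omega$, summation by parts gives

$$\log\bar f^{n'}(y)=2n'\log a_u+\sum_{i<u}c_iF_i .$$

The sketch determines the approximation

$$\Lambda(s)=2n'\log a_u+\sum_{i<u}\Big(c_i\tilde F_i-\frac{c_i^2v_{i+1}^2}{8}\Big).$$

Given $y$, the variable $\tilde F_i$ ranges over an interval of length at most $v_{i+1}$. By Hoeffding's lemma, $\sum_sW(s|y)e^{\Lambda(s)}\le\bar f^{n'}(y)$ on $\Omega$.

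If $p(s)>0$, then $s$ has $v_i=0$ for all $i>u$, so $W(s|\cdot)$ vanishes outside $\Omega$. Integrating over $\Omega$ therefore gives

$$\sum_{s:\,p(s)>0}A(s)e^{\Lambda(s)}\le1 .$$

By Jensen's inequality, the last term of (6) is then at most

$$\mathbb E\big[\log\bar f^{n'}(Y)-\Lambda(S)\big]=\frac18\sum_{i<u}c_i^2\,\mathbb Ev_{i+1}^2\le\frac{n'}8\sum_{i<u}\ell_{i+1}a_{i+1}^2c_i^2\le n'\Phi(f,\Pi).$$

The last step uses $a_{i+1}c_i\le2(a_i-a_{i+1})$ and $\ell_{i+1}\le2\ell_i$. ■

Call a sketch *regular* if it can arise from a sample whose empirical measure satisfies $n'\Phi(\hat\mu,\Pi)\le2^{14}b$.

*Lemma 5:* There are $e^{O(b)}$ regular sketches on $\Pi$, and at most $2^{n'}\binom{n'+b}{n'}$ sketches in all.

*Proof:* Let $\omega_i=\sqrt{\ell_i/\ell_{i+1}}$, with $\omega_b=1$, and let

$$z_i=\Big\lceil\big|\sqrt{N_i}-\omega_i\sqrt{N_{i+1}}\big|\Big\rceil .$$

For a sample as in the definition, Cauchy-Schwarz gives $\sum z_i\le129b$. So there are $e^{O(b)}$ possible vectors $z$. Fix one.

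We have $|v_i-\omega_iv_{i+1}|\le z_i+3$. Going from right to left, each $v_i$ thus has $O(1+z_i)$ possible values. The same inequality gives $\Delta_i\le\sqrt2(z_i+4)\Delta_{i-1}$.

Now fix $v$. We have $\tilde F_b=n'$, and since $0\le N_i-v_i^2\le2v_i$,

$$|\tilde F_{i-1}-(\tilde F_i-v_i^2)|\le3\Delta_{i-1}+\Delta_i .$$

As $\tilde F_{i-1}$ is a multiple of $\Delta_{i-1}$, it has $O(1+z_i)$ possible values given $\tilde F_i$. The first claim follows from $\prod(1+z_i)\le e^{129b}$.

For the second, there are at most $\binom{n'+b}{n'}$ count vectors, and each has at most $n'$ indices where rounding occurs. ■

*Theorem 6:* For $k\le e^n$ and all $B\ge0$,

$$\overline R_B(\mathcal M_k^n)=O\!\left(\frac{\rho^2}{\rho+B}\right).$$

*Proof:* Fix an integer $K\ge1$ and let $b=rK$. Split the continuous sample $Y$ into halves $Y^1,Y^2$ of sizes $n_1,n_2\ge n/3$. Let $\Pi_1=\hat\Pi(Y^1)$ and $\Pi_2=\hat\Pi(Y^2)$. Let $S_1$ be the sketch of $Y^1$ on $\Pi_2^K$, and $S_2$ the sketch of $Y^2$ on $\Pi_1^K$. For now the summary is $M=(\Pi_1,\Pi_2,S_1,S_2)$.

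Given $M=(\pi_1,\pi_2,s_1,s_2)$, the decoder draws the first half from the density $V(\cdot|s_1)$ of $\pi_2^K$, conditioned on the event $\{y\in(0,k]^{n_1}:\hat\Pi(y)=\pi_1\}$. It draws the second half independently by the symmetric rule, and rounds all points up. By data processing, $D(P^n\|Q_P)$ is at most the expected divergence between $\mathrm{Law}(Y|M)$ and the decoder's density.

The probability of a value of $M$ given $(y^1,y^2)$ is

$$\big[\mathbf 1\{\hat\Pi(y^1)=\pi_1\}\,W_{\pi_2^K}(s_1|y^1)\big]\cdot\big[\mathbf 1\{\hat\Pi(y^2)=\pi_2\}\,W_{\pi_1^K}(s_2|y^2)\big].$$

Hence the halves remain independent given $M$, and the divergence splits into two terms.

To bound the first term, fix $\Pi_2$, which is independent of $Y^1$. The term is then the expected divergence of Lemma 4, with both laws further conditioned on $\hat\Pi(Y^1)$. By the chain rule this conditioning cannot increase it. Lemmas 1(b) and 3 bound it by

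$$25n\,\mathbb E\,\Phi(f,\Pi_2^K)\le\frac{150}K\,(2r+216\,\mathbb EZ)=O(r/K).$$

The second term is symmetric.

We now shorten the summary. If either sketch is irregular, the encoder stores a single overflow symbol, and the decoder draws uniformly from $(0,k]^n$.

By Lemma 3, the variable $Z$ of the second half exceeds $8b$ with probability at most $e^{-2b}$. By (5), the same holds for $n_1h^2_{\Pi_2^K}(\hat\mu_1,f)$, where $\hat\mu_1$ is the empirical measure of $Y^1$. Outside these events, Lemma 1 gives

$$\sqrt{n_1\Phi(\hat\mu_1,\Pi_2^K)}\le\sqrt{6\cdot1730\,b}+3\sqrt{8b}\le2^7\sqrt b,$$

so $S_1$ is regular. Overflow thus has probability $p\le4e^{-2b}\le e^{-b}$. Since $f\le1$, it adds at most $p(n\log k+\log\frac1p)$ to the divergence. As $n\log k=O(b^3)$, this is $O(b^3e^{-b})=O(r/K)$.

By Lemma 5 and $r=O(n)$, we have a scheme with

$$\text{divergence }O(r/K)\quad\text{and size }O\big(\min\{b,\ n\log(2+b/n)\}\big). \tag{7}$$

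If $B$ exceeds a suitable constant times $r$, taking $K$ proportional to $B/r$ proves the theorem.

For smaller $B$ it suffices to show $\overline R_0=O(r)$. Take $K=1$, and let $Q$ be the uniform mixture of the decoder's output laws over the $e^{O(r)}$ summaries. Then $Q_P\le e^{O(r)}Q$, so $D(P^n\|Q)=O(r)$ for every $P\in\mathcal M_k$. ■

*Corollary 7:* For $k\le e^n$ and $B>0$, $\varepsilon_B(\mathcal M_k^n)=O(\rho/\sqrt B)$. For fixed $\delta$ and every $k$,

$$B_\delta(\mathcal M_k^n)=O\big(n\log(1+\rho^2/n)\big).$$

*Proof:* The first claim follows from Pinsker's inequality. For $k\le e^n$, the second follows from (7) with $K=\Theta(\rho/\delta^2)$.

For $k>e^n$, store the interval counts for (2) with $b=\lceil10n\log k/\delta^2\rceil$, and output a uniformly random sequence with these counts. The output law is $\bar P^n$, and the size is $O(n\log\log k)$. This suffices because $\rho^2/n\ge\log k$ in this range. ■

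*Remark (visible encoders):* Suppose the encoder sees $P$. For a constant $C\ge1$, apply Lemma 2 with $N=\lceil Cn^{3/2}\log k\rceil$ in place of $n$. This gives $r'=O(C^{1/3}\sqrt n\log k)$ cells. Store the partition and the integers $v_i=\lceil\sqrt{Nf(I_i)}\rceil$. Counting the vectors $v$ as in Lemma 5 shows that the size is $O(r')$.

Let $q$ be the step density with cell masses proportional to $v_i^2$. Lemma 1(a), (4), and $\log x\le x-1$ give $ND(f\|q)\le28r'$. Hence $nD(f\|q)=O(C^{-2/3})$, and size $O(\sqrt n\log k)$ achieves any fixed error.

## VII. m-Modal distributions

An atom of mass $1/n$ often appears exactly once, and it then looks like any other sample. An encoder that must preserve it has to preserve nearly all the samples.

*Theorem 8:* For $m\ge1$ and $k\ge n$,

$$(1-e\delta)\,n\log\frac kn-2n\le B_\delta(\mathcal M^n_{k,m})\le n\log\frac kn+2n .$$

*Proof:* The upper bound is (1). For the lower bound, take a scheme of size $B$ and total-variation error at most $\delta$. When $X$ is uniform on $[k]^n$, let $\alpha_i$ be the probability that the symbol $X_i$ occurs in $X'$. Let $\alpha$ be the average of the $\alpha_i$.

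Let $P_t$ output $t$ with probability $1/n$, and a uniform symbol otherwise. It has at most one mode. Choose $t$ uniformly from $[k]$, and let $N$ count the draws of the first kind.

Given $N=0$, the symbol $t$ is independent of $X'$ and occurs in it with probability at most $n/k$. Given $N=1$, the sequence $X$ is uniform and $t$ is a uniformly chosen entry of it, so $t$ occurs in $X'$ with probability $\alpha$. On the other hand, $t$ occurs in $X$ whenever $N\ge1$. Therefore

$$\Pr(N=1)(1-\alpha)\le\delta+n/k .$$

Since $\Pr(N=1)\ge1/e$, we get $\alpha\ge1-e\delta-en/k$.

Now let $X$ be uniform. If $X_i$ were independent of $X'$, it would occur in $X'$ with probability at most $n/k$. Independence of the $X_i$ and data processing give

$$B\ge I(X;X')\ge\sum_iI(X_i;X')\ge\sum_i\Big(\alpha_i\log\frac kn-\log2\Big).$$

The claim follows from $\frac{en}k\log\frac kn\le1$. ■

## VIII. Lower bound

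*Theorem 9:* There is an absolute $c>0$ such that the following holds for large $n$, $n^2\le k\le e^n$, and $0\le B\le n/512$. With $E=\rho^2/(\rho+B)$,

$$\overline R_B(\mathcal M_k^n)\ge cE,\qquad\varepsilon_B(\mathcal M_k^n)\ge\max\big\{c\min\{1,\sqrt E\},\ 1-6e^{-cE}\big\}.$$

*Theorem 10:* For fixed $\delta$, large $n$, and $k\ge n^2$,

$$B_\delta(\mathcal M_k^n)\ge\frac n{10}\log\frac{\log k}{n^{1/4}}-O(n).$$

Both proofs use staircases whose steps are too low for the encoder to locate. A tester who knows $P$ can inspect the regenerated sample right next to each step. The encoder must therefore keep fine detail everywhere.

Fix positive integers $r,K$ and a bias $0<\eta\le\epsilon_0\stackrel{\text{def}}{=}2^{-9}$. Lay out $r$ consecutive blocks of integers. Block $j$ consists of $2K$ cells of length $\ell_j$, labeled in order

$$(1,+),\dots,(K,+),(K,-),\dots,(1,-),$$

where $\ell_1=1$ and $\ell_{j+1}=\lceil(1+3\eta)\ell_j\rceil$. The cells $(i,+)$ and $(i,-)$ of block $j$ form *pair* $(j,i)$. Since $\ell_j\le je^{3\eta j}$, the blocks fit in $[k]$ if

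$$2Kr^2e^{3\eta r}\le k. \tag{8}$$

Draw $\theta=(J,\xi)$ uniformly from $[K]^r\times\{\pm1\}^r$. Let $\tau_j=J_j$ if $\xi_j=1$, and $\tau_j=J_j-1$ otherwise. Let $P_\theta$ give each symbol in cell $(i,\pm)$ of block $j$ the probability

$$\frac{1\pm\eta\,\mathbf 1\{i\le\tau_j\}}{2rK\ell_j}.$$

This distribution is monotone because $(1+3\eta)(1-\eta)\ge1+\eta$. Let $P_0$ be the distribution with all numerators equal to 1. Under each of these distributions a pair receives $w=n/(rK)$ samples on average. Call the $r$ pairs $(j,J_j)$ *selected*.

If a sequence $x$ has $N_+$ and $N_-$ entries in the two cells of pair $(j,i)$, define

$$\lambda_{j,i}(x)=(1+\eta)^{N_+}(1-\eta)^{N_-},\qquad u_{j,i}(x)=\tanh\big(\tfrac12\log\lambda_{j,i}(x)\big).$$

We abbreviate $u_{j,J_j}(X)$ to $u_j$.

Fix a scheme of size $B$. Write $\Pr$ for the law in which $X\sim P_\theta^n$, and $\Pr_0$ for the law in which $X\sim P_0^n$ independently of $\theta$. Under $\Pr$, the divergence and the total variation between $(\theta,X)$ and $(\theta,X')$ are averages of the scheme's errors over $\theta$. It suffices to bound these from below.

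*Lemma 11:*

(a) Under $\Pr$, given $(J,X,X')$, the signs $\xi_j$ are independent with means $u_j$.

(b) Every event $\mathcal A$ satisfies $\Pr(\mathcal A)^2\le e^{n\eta^2}\Pr_0(\mathcal A)$.

(c) Every set $\mathcal A\subset[k]^n\times[k]^n$ satisfies $\Pr_0((X,X')\in\mathcal A)\le e^B\max_{x'}\Pr_0((X,x')\in\mathcal A)$.

*Proof:* We have $P_\theta^n/P_0^n=\prod_j\prod_{i\le\tau_j}\lambda_{j,i}$, and $X'$ depends on $\theta$ only through $X$. This gives (a). The ratio has second moment at most $(1+\eta^2)^n$ under $\Pr_0$, so Cauchy-Schwarz gives (b). For (c), sum over the summaries and bound the encoder's probability of each by 1. ■

*Proof of Theorem 9:* Take

$$r=\lfloor\rho\rfloor,\qquad\eta=\epsilon_0\sqrt{r/n},\qquad K=\max\{1,\lceil256B/r\rceil\}.$$

Then $256B\le rK\le n$, so $w\ge1$. Also $\eta r\le\epsilon_0\log k$, so the left side of (8) is at most $2k^{2/3+3\epsilon_0}\log^{2/3}k$. Thus (8) holds for large $n$. Let $\sigma=\eta\sqrt w=\epsilon_0/\sqrt K$.

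*Step 1: the decoder misses many selected pairs.* Let $G_{j,i}(x)\in\{\pm1\}$ be the sign of $u_{j,i}(x)$, taken to be $+1$ at zero. Say that $x'$ *misses* pair $(j,i)$ if

$$G_{j,i}(x')\,u_{j,i}(X)\le-\sigma/9 .$$

Fix $x'$, and suppose first that the cell counts are independent Poisson variables of mean $w/2$. For one pair,

$$\log\lambda=\alpha(N_+-N_-)-\beta(N_++N_-),$$

where $\alpha=\operatorname{artanh}\eta\ge\eta$ and $0\le\beta=-\frac12\log(1-\eta^2)\le\eta^2$.

The difference $N_+-N_-$ is symmetric, with second moment $w$ and fourth moment $3w^2+w\le4w^2$. By the Paley-Zygmund inequality, each event $\pm(N_+-N_-)\ge\sqrt w/2$ has probability at least $9/128$. By Markov's inequality, $N_++N_->128w$ has probability at most $1/128$. Since $128\sigma^2\le\sigma/4$, each event $\pm\log\lambda\ge\sigma/4$ has probability at least $1/16$.

As $\tanh(\sigma/8)\ge\sigma/9$, the pairs are missed independently, each with probability at least $1/16$. By Chernoff's bound, the probability of at most $rK/32$ misses is at most $e^{-rK/128}$.

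The counts under $\Pr_0$ are these Poisson counts conditioned on having total $n$, an event of probability at least $1/(e\sqrt n)$. By Lemma 11(c), $X'$ misses at most $rK/32$ pairs with $\Pr_0$-probability at most $e\sqrt n\,e^{-rK/256}$.

Under $\Pr_0$, $J$ is independent of $(X,X')$. Given more than $rK/32$ misses, the number of missed selected pairs is a sum of independent indicators with mean above $r/32$. So the event $\mathcal A$ that at most $r/64$ selected pairs are missed has $\Pr_0(\mathcal A)\le4\sqrt n\,e^{-r/256}$. Since $n\eta^2=\epsilon_0^2r$ and $r\ge n^{1/3}$, Lemma 11(b) gives, for large $n$,

$$\Pr(\mathcal A)\le e^{-r/600}. \tag{9}$$

*Step 2: a test statistic.* Let $T(x)=\sum_j\xi_jG_{j,J_j}(x)$. Given $(J,X,X')$, Lemma 11(a) shows that each of $T(X)$ and $T(X')$ is a sum of $r$ independent signs. Their conditional means are

$$\Gamma=\sum_j|u_j|\qquad\text{and}\qquad\Gamma'=\sum_jG_{j,J_j}(X')\,u_j .$$

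Outside $\mathcal A$ we have $\Gamma-\Gamma'\ge\gamma\stackrel{\text{def}}{=}\sigma r/288$.

Let $t_0=\mathbb E\Gamma$. Given $\theta$, changing one sample changes $\Gamma$ by at most $2\eta$, and $4n\eta^2\le r$. Moreover, $\mathbb E[\Gamma|\theta]$ is a sum of $r$ independent terms in $[0,1]$, the $j$th depending only on $\xi_j$. The bounded-differences inequality and Hoeffding's lemma give $\mathbb Ee^{z(\Gamma-t_0)}\le e^{z^2r/4}$ for all real $z$. Hence for $y\ge0$,

$$\Pr\big(\pm(\Gamma-t_0)\ge y\big)\le e^{-y^2/r}. \tag{10}$$

Let $\kappa=\gamma^2/(32r)$. Then $\kappa=\Theta(r/K)=\Theta(E)$ and $\kappa\le r/600$. Apply (9), (10), and the conditional Hoeffding inequality, allowing deviations of $\gamma/4$ in the last two. This gives

$$\Pr\big(T(X)<t_0-\tfrac\gamma2\big)\le3e^{-\kappa},\qquad\Pr\big(T(X')\ge t_0-\tfrac\gamma2\big)\le3e^{-\kappa}.$$

The total variation is therefore at least $1-6e^{-\kappa}$. For $\kappa\ge5$, data processing shows that the divergence is at least

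$$(1-3e^{-\kappa})(\kappa-\log3)-\log2\ge\kappa/2 .$$

*Step 3: small errors.* Let $\phi$ be 0 below $t_0-7\sqrt r$, 1 above $t_0+7\sqrt r$, and linear in between. For $z\in[-1,1]^r$, let $\psi(z)=\mathbb E\phi(\Sigma)$, where $\Sigma$ is a sum of independent signs with means $z_j$. If $\Sigma_j$ omits the $j$th sign, then

$$\partial_j\psi(z)=\tfrac12\,\mathbb E\big[\phi(\Sigma_j+1)-\phi(\Sigma_j-1)\big]\ge0 .$$

When $|\sum z_j-t_0|\le3\sqrt r$, Chebyshev's inequality puts both $\Sigma_j\pm1$ in the linear range with probability at least $3/4$. In that case $\partial_j\psi(z)\ge1/(20\sqrt r)$.

Move $z$ along the segment from $(|u_j|)_j$ to $(G_{j,J_j}(X')u_j)_j$. No coordinate increases, so $\psi$ does not increase. By (9) and (10), with probability at least $1/2$ both $\Gamma-\Gamma'\ge\gamma$ and $|\Gamma-t_0|\le2\sqrt r$. Then $\psi$ falls by at least $\min\{\gamma,\sqrt r\}/(20\sqrt r)$. Therefore

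$$\mathbb E\phi(T(X))-\mathbb E\phi(T(X'))\ge\tfrac1{40}\min\{1,\sqrt\kappa\}.$$

This is the remaining bound on total variation. For $\kappa<5$, Pinsker's inequality turns it into a divergence of at least $\kappa/4000$. ■

For larger alphabets most pairs are empty, and the decoder fails to reproduce which ones are occupied.

*Proof of Theorem 10:* Fix a small $\zeta>0$ depending on $\delta$. Take

$$K=\lfloor\zeta\sqrt n\rfloor,\qquad\eta=\epsilon_0/\sqrt K,\qquad r=\lfloor\sqrt K\log k\rfloor,\qquad h=n/K .$$

The left side of (8) is at most $2nk^{3\epsilon_0}\log^2k$, so (8) holds for large $n$. Also $w\le2\zeta^{-3/2}n^{1/4}/\log k$. We may assume $w\le\zeta$, since otherwise the $O(n)$ term makes the theorem trivial. It suffices to show that a size

$$B\le\frac n{10}\log\frac1w-2n$$

forces a total-variation error of at least $1-O(\zeta)-o(1)$.

A fixed $x'$ occupies at most $n$ pairs, which have total probability at most $w$. The chance that $X$ occupies at least $n/10$ of them is at most $2^nw^{n/10}$. By Lemma 11(c), with $\Pr_0$-probability at least $1-e^{-n}$, fewer than $n/10$ pairs are occupied by both $X$ and $X'$.

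Let $L$ count the selected pairs occupied by both. Chernoff's bound over $J$ gives $\Pr_0(L\ge h/5)\le e^{-n}+e^{-h/30}$. Since $n\eta^2=\epsilon_0^2h$, Lemma 11(b) gives $\Pr(L\ge h/5)=o(1)$.

If pair $(j,J_j)$ contains exactly one entry of $x$, let $g_j(x)$ be the sign of that entry's cell. Otherwise let $g_j(x)=0$. Put $U(x)=\sum_j|g_j(x)|$, and let $H$ be the number of entries of $X$ in selected pairs. Then $H$ is binomial with mean $h\to\infty$, and $\mathbb E[H-U(X)]\le hw$. So with probability at least $1-20\zeta-o(1)$,

$$0.9h\le U(X)\le2h,\qquad H-U(X)\le h/20,\qquad L\le h/5 .$$

A selected pair holding one sample has $g_j(X)u_j\ge0.49\eta$, and one holding $N$ samples has $|u_j|\le0.51\eta N$. On the event above, it follows that

$$\sum_jg_j(X)u_j\ge0.44\,\eta h,\qquad\sum_jg_j(X')u_j\le0.51\eta\,\big(L+H-U(X)\big)\le0.13\,\eta h .$$

Accept a sequence $x$ if $U(x)\le2h$ and $\sum_j\xi_jg_j(x)\ge\eta h/4$. For $x=X$ or $x=X'$, Lemma 11(a) shows that this sum has conditional mean $\sum_jg_j(x)u_j$ and conditional variance at most $U(x)$. When $U(x)\le2h$, it deviates from its mean by $0.1\eta h$ or more with probability at most $200/(\eta^2h)=O(\zeta^2)$.

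Thus $X$ is accepted with probability $1-O(\zeta)-o(1)$, and $X'$ with probability $O(\zeta)+o(1)$, as required. ■

*Corollary 12:* For fixed $\delta\in(0,1)$, large $n$, and all $k\ge n^2$,

$$B_\delta(\mathcal M_k^n)=\Theta\big(n\log(1+\rho^2/n)\big).$$

For any sequence $k=k(n)$, $B_\delta(\mathcal M_k^n)=o(n)$ if and only if $\log k=o(n^{1/4})$.

*Proof:* The upper bound is Corollary 7, which holds for every $k$. For $n^2\le k\le e^n$, Theorem 9 shows that an error of at most $\delta$ requires either $B>n/512$ or

$$\frac{c\rho^2}{\rho+B}\le\log\frac6{1-\delta}.$$

Hence $B_\delta=\Omega(\min\{n,\rho^2\})$. This proves the lower bound when $\rho^2/n=(\log k/n^{1/4})^{4/3}$ is at most a large constant, and Theorem 10 proves it otherwise. The last claim follows from the two bounds. ■

## References

[1] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Efficient compression of monotone and m-modal distributions," in *ISIT*, 2014.

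[2] L. Le Cam, "Sufficiency and approximate sufficiency," *Annals of Mathematical Statistics*, vol. 35, no. 4, 1964.

[3] M. Hayashi and V. Y. F. Tan, "Minimum rates of approximate sufficient statistics," *IEEE Transactions on Information Theory*, vol. 64, no. 2, 2018.

[4] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *Journal of Statistical Planning and Inference*, vol. 41, 1994.

[5] R.-D. Reiss, "A new proof of the approximate sufficiency of sparse order statistics," *Statistics & Probability Letters*, vol. 4, 1986.

[6] A. V. Carter, "Deficiency distance between multinomial and multivariate normal experiments," *Annals of Statistics*, vol. 30, no. 3, 2002.

[7] Y. Hao and A. Orlitsky, "Profile entropy: A fundamental measure for the learnability and compressibility of discrete distributions," arXiv:2002.11665, 2020.

[8] L. Birgé, "Estimating a density under order restrictions: Nonasymptotic minimax risk," *Annals of Statistics*, vol. 15, no. 3, 1987.

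[9] L. Birgé, "On the risk of histograms for estimating decreasing densities," *Annals of Statistics*, vol. 15, no. 3, 1987.

[10] G. I. Shamir, "Universal source coding for monotonic and fast decaying monotonic distributions," *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

[11] M. Š. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, vol. 2, no. 3, 1967.

[12] L. Devroye and T. Reddad, "Discrete minimax estimation with trees," arXiv:1812.06063, 2018.

[13] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Annals of Statistics*, vol. 24, no. 6, 1996.

[14] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Transactions on Information Theory*, vol. 66, no. 10, 2020.
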